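# Acceleration, phase diffusion and chaos in the kinetic limit of an incoherent frustrated oscillator system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the effect of the Onsager reaction term (ORT) in two noiseless oscillator systems: the diluted associative memory at small loading rate $\alpha$, and the glass oscillator at small coupling variance $\alpha$. We assume a smooth frequency density, uniformly random initial phases and, for the memory, a linearly stable incoherent state. We let $N\to\infty$ and then $\alpha\to0$. On times $T/\alpha$, for every finite $T$, we prove that each phase, measured from its free rotation, becomes a Brownian motion with explicit drift and diffusion constant. The symmetry of the couplings enters only the drift, through the ORT evaluated at the oscillator's own frequency. The same holds for the joint law of two trajectories. In this limit nearby trajectories separate exponentially, at an explicit rate that does not depend on the symmetry. States with a synchronous cluster are not treated.

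---

Phase oscillators with uniform all-to-all coupling are well understood [1,2]. Much less is known when the couplings are random and frustrated, as in oscillator associative memories [3–5] and in the glass oscillator [6,7]. These systems have no free energy. Their unlocked oscillators never come to rest, and they themselves generate the fluctuating field that drives them.

Part of the field on an oscillator is the response of the network to that oscillator. This is the *Onsager reaction term* (ORT). Yoshioka and Shiino [4] proceeded on the assumption that the net self-interaction vanishes. Aonishi and Okada [5] proposed a way to detect it: compare a symmetrically diluted memory with an asymmetrically diluted one. Their heuristic theory of the retrieval state neglects memory effects and treats the ORT as a constant. It predicts that the two systems differ only in their speed of rotation.

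For the glass oscillator, dynamical mean-field equations that retain the memory were derived in Refs. [7,8] and expanded formally at weak coupling. León and Pazó [9] obtained the leading frequency shift in this way. They also found numerically that the largest Lyapunov exponent at weak coupling does not depend on the symmetry of the couplings, and they left the mechanism open.

The available rigorous tools do not reach these effects. Mean-field theorems for disordered dynamics [10] concern fixed time intervals, whereas the ORT needs a time of order $1/\alpha$ to move a phase by a finite angle. Diffusion approximations [11] reach that time scale, but for a prescribed noise. Here the noise is produced by the deterministic system, and its decorrelation has to be proved. A related difficulty arises for the Lenard–Balescu equation of plasma physics [12].

In this paper we solve the problem for the incoherent state, on arbitrarily long intervals of the kinetic time $\alpha t$. We use the comparison proposed in Ref. [5], and we prove that in this limit the ORT causes an acceleration and nothing else.

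We consider the system
$$
\frac{d\phi_i}{dt}=\omega_i+\operatorname{Im}(\bar s_ih_i),\qquad s_i=e^{i\phi_i},\qquad h=e^{i\beta}Js,\qquad i=1,\dots,N. \tag{1}
$$
The phases are real numbers, $\beta$ is a fixed bias, and the $\omega_i$ are independent with density $g$. The matrix $J$ is independent of the frequencies and of the initial phases. It is of one of two kinds, to which we attach parameters $(a,b,\tau)$.

For the *associative memory*, $J_{ii}=0$ and
$$
J_{ij}=\frac{c_{ij}}{cN}\sum_{\mu=1}^{p}\xi_i^\mu\bar\xi_j^\mu\quad(i\ne j),\qquad p/N\to\alpha. \tag{2}
$$
The $\xi_i^\mu$ are independent and uniform on the unit circle. The $c_{ij}$ are Bernoulli variables with fixed mean $c\in(0,1]$. They are either all independent ($\tau=0$), or independent apart from $c_{ij}=c_{ji}$ ($\tau=1$). We put $a=1$ and $b=(1-c)/c$.

For the *glass oscillator*,
$$
J=\sqrt\alpha\,(\lambda_+V+\lambda_-V^*),\qquad \lambda_+^2+\lambda_-^2=1,\qquad 2\lambda_+\lambda_-=\tau\in[-1,1]. \tag{3}
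$$
The entries of $V$ are independent centered Gaussians of variance $1/N$, either all real or all circular complex. We put $a=0$ and $b=1$. The diagonal of $J$ has norm $o(1)$ and may be deleted. The real case with $\beta=0$ is the model of Refs. [6–9].

We assume that $g$ is smooth and that all its derivatives are integrable. Gaussian and Lorentzian densities qualify. Define
$$
\hat g(r)=\int g(\nu)e^{i\nu r}d\nu,\qquad \chi(\omega)=\frac12\int_0^\infty\hat g(r)e^{-i\omega r}dr,\qquad U(\omega)=e^{i\beta}\chi(\omega).
$$
For the memory we also assume
$$
U(\omega)\ne1\quad\text{whenever }\operatorname{Im}\omega\le0. \tag{4}
$$
This is the linear stability condition for the incoherent state of the Sakaguchi–Kuramoto model. It holds for every $\beta$ if $g$ is Gaussian with standard deviation greater than $\sqrt{\pi/8}$. The glass needs no such condition, and there all terms with the factor $a$ are omitted.

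The coefficients of the limit are
$$
D(\omega)=\frac\pi2\,g(\omega)\left[\frac{a}{|1-U(\omega)|^2}+b\right],\qquad
\Gamma(\omega)=e^{i\beta}\left[\frac{aU(\omega)}{1-U(\omega)}+\tau bU(\omega)\right], \tag{5}
$$
$$
v(\omega)=\frac1\pi\,\mathrm{PV}\!\int\frac{D(\nu)}{\nu-\omega}\,d\nu+\operatorname{Im}\Gamma(\omega). \tag{6}
$$
The two brackets in Eq. (5) have the form of the noise variance and the ORT of Ref. [5], with the constant susceptibility replaced by a function of frequency.

To detect chaos we follow two solutions $\phi^1,\phi^2$ with the same $J$ and the same frequencies, as is customary for random networks [13]. The phases $\phi_i^1(0)$ are independent and uniform on $[0,2\pi)$, independently of the frequencies. We set $\phi_i^2(0)=\phi_i^1(0)\pm\varepsilon$, with independent fair signs and a fixed $\varepsilon\in(0,\pi/2)$.

Let $Z=(Z^1,Z^2)$ be the diffusion that has this initial law and the self-consistent generator
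$$
\partial_1^2+\partial_2^2+2q(T)\cos(z_1-z_2)\,\partial_1\partial_2,\qquad q(T)=\mathbb E\cos\big(Z^1(T)-Z^2(T)\big). \tag{7}
$$
Each component is a Brownian motion of variance $2T$. The process contains no parameter of the model.

To construct $Z$, replace $q$ in the generator by its projection $q_c$ onto $[0,\cos\varepsilon]$. This gives a McKean–Vlasov equation with Lipschitz coefficients. With $\Delta=Z^1-Z^2$ we find $q'=-2(q-q_c\,\mathbb E\cos^2\Delta)$, so $q$ stays in $[0,\cos\varepsilon]$ and $q_c=q$. The function $q$ is smooth, because the derivative of any trigonometric moment of $\Delta$ is a polynomial in such moments. By symmetry, $\mathbb E\sin\Delta=0$.

**Theorem 1.** *Let $J$ be given by Eq. (2) or (3), with $g$ and the initial phases as above, and assume Eq. (4) for the memory. Fix $T_0<\infty$ and put $\psi_i^k(t)=\phi_i^k(t)-\omega_it$. Let $\mu_{N,\alpha}$ be the empirical law of*
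$$
\big(\omega_i,\ (\psi_i^1(T/\alpha),\psi_i^2(T/\alpha))_{T\le T_0}\big),\qquad i=1,\dots,N,
$$
*on $\mathbb R\times C([0,T_0],\mathbb R^2)$. Let $\mu$ be the law of $(\omega,Z_\omega)$, where $\omega$ has density $g$, is independent of $Z$, and*
$$
Z_\omega^k(T)=Z^k\big(D(\omega)T\big)+v(\omega)T.
$$
*Then, in the bounded-Lipschitz distance,*
$$
\lim_{\alpha\to0}\ \limsup_{N\to\infty}\ \mathbb E\,d_{\rm BL}(\mu_{N,\alpha},\mu)=0.
$$

The proof reduces the network to a single oscillator (Lemma 1) and bounds the response of that oscillator up to time $T_0/\alpha$ (Lemma 2). It then constructs an approximate solution (Lemmas 3 and 4) and shows that the self-consistent solution stays close to it (Lemma 5).

Throughout, $\alpha\le1$, $L=T_0/\alpha$ and $\langle r\rangle=1+|r|$. Constants $K$ may depend on the fixed parameters, on test functions, and on the order of a derivative or moment. They do not depend on $\alpha$, on $\omega$, or on the step $\delta$ introduced next. For vectors, $\|x\|_N^2=N^{-1}\sum_i|x_i|^2$.

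We first introduce a small delay, to be removed at the end. Cut $[0,L)$ into cells $[n\delta,(n+1)\delta)$, with $L/\delta$ an integer. For a function $f$, let $Pf$ vanish on the first cell. On each later cell, let it equal $e^{i\beta}$ times the average of $f$ over the preceding cell. The *delayed system* is Eq. (1) with $h=JPs$.

Its limit is the single-oscillator problem
$$
\dot\phi^k=\omega+\operatorname{Im}\big[\bar s^k(\eta^k+\alpha Ms^k)\big],\qquad k=1,2. \tag{8}
$$
We identify integral operators with their kernels. The term $\alpha Ms^k$ is the ORT. The noise $\eta$ is a centered circular Gaussian process, independent of the data $(\omega,\phi(0))$, with $\mathbb E\,\eta^k(t)\bar\eta^l(t')=\alpha Q^{kl}(t,t')$. The kernels satisfy
$$
C^{kl}(t,t')=\mathbb E\,s^k(t)\bar s^l(t'),\qquad R(t,t')=\mathbb E\frac{\delta s^k(t)}{\delta\eta^k(t')}, \tag{9}
$$
$$
G=(1-PR)^{-1},\qquad Q=a\,GPCP^*G^*+b\,PCP^*,\qquad M=\big[a(G-1)+\tau b\,PR\big]P. \tag{10}
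$$
Complex derivatives are Wirtinger derivatives. Because of the delay, these equations determine $Q$ and $M$ cell by cell. The two copies have the same law modulo $2\pi$, so $R$ does not depend on $k$.

**Lemma 1.** *Fix $\alpha$ and $\delta$. As $N\to\infty$, the empirical law of $(\omega_i,\phi_i(0),h_i)$ in the delayed system converges in probability to the law of $(\omega,\phi(0),\eta+\alpha Ms)$. The second moments of $h$ converge as well.*

*Proof.* We use the following theorem of Yang [14]. Consider a fixed finite computation that starts from vectors with i.i.d. Gaussian entries. It may apply polynomially bounded entrywise maps. It may also multiply by independent matrices, or their transposes, whose entries are i.i.d. centered Gaussians of variance $1/N$ and whose dimensions are proportional to $N$. Then the empirical averages of polynomially bounded functions of the entries converge almost surely. If $W$ has asymptotically $\varrho N$ columns, an entry of $Wx$ has the limit
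$$
\widehat{Wx}+\varrho\sum_y\mathbb E\Big[\frac{\partial x}{\partial\,\widehat{W^*y}}\Big]\,y. \tag{11}
$$
The sum runs over the vectors $y$ to which $W^*$ was applied earlier. The variables $\widehat{Wx}$ are jointly Gaussian and centered, with covariance $\varrho\,\mathbb E\,x\bar x'$. The families belonging to different matrices, to $W$ and $W^*$, and to the initial vectors are independent.

Separating real and imaginary parts gives the same rule for circular complex $W$. For real $W$ and complex $x$ there are further terms, containing $\mathbb E\,xx'$ and $\mathbb E\,\partial x/\partial\bar\eta$. In our application they vanish, by induction and by invariance under $(\phi(0),\eta)\mapsto(\phi(0)+\theta,e^{i\theta}\eta)$.

Let $x_n$ be the value of $Ps$ on cell $n$. It is a bounded continuous entrywise function of the data and of the earlier fields, and the data can be written as functions of Gaussian variables. We can therefore apply Eq. (11) to the delayed system with the matrix
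$$
J^{\rm G}=a(WW^*-\alpha)+\sqrt{\alpha b}\,(\lambda_+V+\lambda_-V^*),
$$
where $W$ is circular and of size $N\times p$. The mean derivative of $x$ with respect to the total Gaussian field $\eta$ is $PR$. Hence $m=W^*x$ satisfies $m=\widehat{W^*x}+PRm$, that is, $m=G\,\widehat{W^*x}$. A second application gives $Wm=\widehat{Wm}+\alpha Gx$, where $\widehat{Wm}$ has covariance $\alpha GPCP^*G^*$. The terms in $V$ add an independent Gaussian of covariance $\alpha bPCP^*$ and the reaction $2\lambda_+\lambda_-\alpha bPRx$. This is Eq. (10), and it settles the glass.

For the memory we compare $J$ with $J^{\rm G}$, taking $V$ complex, by the moment method of Ref. [15]. Call a vector a *tree polynomial* if it is built from bounded continuous functions of the data by linear combinations, entrywise products, conjugation and multiplication by $J$. Its empirical mean is a linear combination of sums
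$$
\frac1N\sum_{(i_u)}\prod_uf_u(i_u)\prod_eJ_e. \tag{12}
$$
Here $u$ and $e$ run over the vertices and edges of a finite tree, $f_u(i)$ is a function of the data of site $i$, and $J_e$ is the entry of $J$ or $\bar J$ indexed by the ends of $e$.

Suppose the tree has $n$ edges. Insert Eq. (2), and form the bipartite graph that joins $i$ to $\mu$ whenever $\xi_i^\mu$ or its conjugate occurs. The expectation vanishes unless each $\xi_i^\mu$ occurs as often as its conjugate. The graph is then connected and has at most $n$ edges, hence at most $n+1$ vertices. The prefactor is $N^{-n-1}$. So a term survives only if the graph is a tree and each of its edges carries exactly one $\xi$ and one $\bar\xi$.

Regard $\xi_i^\mu\bar\xi_j^\mu$ as an arc from $i$ to $j$. In a surviving term, the arcs with a given $\mu$ permute the neighbors of $\mu$ without fixed points. They form a single cycle, since all the arcs together connect the sites and the bipartite graph is a tree. Two sites share at most one $\mu$, so a pair $\{i,j\}$ occurs twice only in a cycle of length two. Averaging over the dilution therefore gives the following weights:

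- $\alpha$ for each cycle of length at least three;
- $\alpha(1+b)$ for a cycle $J_{ij}\bar J_{ij}$;
- $\alpha(1+\tau b)$ for a cycle $J_{ij}J_{ji}$ or its conjugate.

The same count applies to $J^{\rm G}$, with each factor from $V$ drawn as a direct edge of size $N^{-1/2}$. These edges survive only as cycles of length two, with weights $\alpha b$ and $\alpha\tau b$. The cycles from $WW^*$ have weight $\alpha$, and those of length one cancel against $-\alpha$. Thus Eq. (12) has the same limiting mean for both matrices. Its variance is $O(1/N)$, since two copies are independent unless they share a label, and a connected union loses a factor $N$.

Next, $\|J\|$ is bounded in probability. Latała's inequality [16] states that a matrix $B$ with independent centered entries satisfies
$$
\mathbb E\|B\|\le K\Big[\max_i\Big(\sum_j\mathbb E|B_{ij}|^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E|B_{ij}|^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb E|B_{ij}|^4\Big)^{1/4}\Big].
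$$
Applied to $\xi$, it bounds $H=\xi\xi^*/N$. Conditionally on $\xi$, it then bounds the upper and lower triangles of $((c_{ij}/c-1)H_{ij})$, because the rows of $H$ have length at most $\|H\|$ and $\mathbb E\sum_{i\ne j}|H_{ij}|^4=O(1)$.

Finally, we show by induction that each $x_n$ can be approximated arbitrarily well in $\|\cdot\|_N$, in probability, by one tree polynomial for both matrices. Suppose $y_0,\dots,y_{n-1}$ approximate the earlier vectors. By the norm bound and continuity, $x_n$ is close to a bounded continuous function of the data and of $Jy_0,\dots,Jy_{n-1}$.

From every product by $J$ in these expressions, subtract the reaction term that Eq. (11) prescribes for $J^{\rm G}$. This gives finitely many tree polynomials $z$, and the $Jy_j$ are polynomials in $z,\bar z$ with coefficients depending on the data. For $J^{\rm G}$, the limit of $z$ is Gaussian and independent of the data. By the comparison of moments, the same holds for $J$. Polynomials in $z,\bar z$ with bounded continuous coefficients are dense in $L^2$ of this limit law, which completes the induction. The fields $Jx_n$ therefore have the same limit for both matrices. ∎

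We now pass to the frame of the oscillator. For a kernel $B$, write $B^\omega(t,t')=e^{-i\omega(t-t')}B(t,t')$. Conditionally on $\omega$, the phase $\psi=\phi-\omega t$ solves
$$
\dot\psi^k=\operatorname{Im}\big[\bar u^k(\zeta^k+\alpha Mu^k)\big],\qquad u^k=e^{i\psi^k},\qquad \mathbb E\,\zeta^k(t)\bar\zeta^l(t')=\alpha Q^{kl}(t,t'), \tag{13}
$$
with $(Q,M)$ replaced by $(Q^\omega,M^\omega)$. So the frequency enters only through the kernels.

We use two norms for kernels on $[0,t]^2$:
$$
\|B\|_t=\inf\Big\{\int m(r)\,dr:\ |B(t_1,t_2)|\le m(t_1-t_2)\ \text{a.e.}\Big\},\qquad
|B|_t=\alpha\iint_{[0,t]^2}|B|.
$$
Both are unchanged by $B\mapsto B^\omega$. The first is submultiplicative, $\|P\|_t\le2$, and
$$
|B|_t\le2\alpha\int_0^t\|B\|_{t_1}\,dt_1. \tag{14}
$$

Call a pair of bounded, piecewise continuous kernels $(Q,M)$ *admissible* on $[0,t]$ if $Q$ is a covariance, $M$ is causal, and $\|Q\|_t+\|M\|_t\le K_0$. The constant $K_0$ will be fixed independently of $\alpha$ and $\delta$. The admissible pairs form a convex set. We write $\nabla_t^k=\delta/\delta\zeta^k(t)$ and $\bar\nabla_t^k=\delta/\delta\bar\zeta^k(t)$.

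Gronwall's inequality alone bounds the response of Eq. (13) by $\exp\int|\zeta|$, which is about $\exp(T_0/\sqrt\alpha)$. The next lemma removes this loss. It combines the Möbius structure of sinusoidal coupling [17] with a use of Gaussian isoperimetry similar to that of Cass, Litterer and Lyons [18].

**Lemma 2.** *Let $(Q,M)$ be admissible on $[0,t]$, with $t\le L$.*

*(i) For $j\ge1$, consider the $j$th derivative of the solution map $(\zeta,\alpha M)\mapsto\psi$ of Eq. (13), from $L^1\times L^1$ to the continuous functions. Every moment of its norm is bounded by a constant $K$.*

*(ii) Let $F$ be a $C_b^\infty$ function of finitely many values of $\psi$, or let $F=\nabla^k_{t_2}u^k(t_1)$. Put $X=(\alpha Q,\alpha M)$ and $\Phi(X)=\mathbb EF$. On the admissible set, $\Phi$ has derivatives of all orders with respect to $X\in L^1$, given by kernels bounded by $K$.*

*(iii) $\mathbb E|\psi(t_1)-\psi(t_2)|^4\le K\alpha^2|t_1-t_2|^2$.*

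*Proof.* (i) We suppress the index $k$. When $M=0$, Eq. (13) reads $\dot u=(\zeta-\bar\zeta u^2)/2$. Its flow is the Möbius map of the matrix $S(t_1,t_2)\in SU(1,1)$ defined by
$$
\partial_{t_1}S=\frac12\begin{pmatrix}0&\zeta(t_1)\\ \bar\zeta(t_1)&0\end{pmatrix}S,\qquad S(t_2,t_2)=1.
$$
Put $\kappa=\alpha\iint_{[t_2,t_1]^2}|Q|\le\alpha K_0(t_1-t_2)$. Expand the eighth absolute moment of an entry of $S-1$ in time-ordered integrals. By Wick's formula, a term of orders $n_1,\dots,n_8\ge1$ with sum $2j$ is at most $(2j-1)!!\,\kappa^j/\prod_l n_l!$. The total is at most $\sum_{j\ge4}(32\kappa)^j/j!\le K\kappa^4$.

Since $S(t_1,0)-S(t_2,0)=(S(t_1,t_2)-1)S(t_2,0)$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\|S(t_1,0)-S(t_2,0)\|^4\le K\alpha^2|t_1-t_2|^2.
$$
Apply Kolmogorov's criterion in the variable $\alpha t$. It yields a set $\mathcal A$ of noise paths, of probability at least $1/2$, on which $\sup_{t_1}\|S(t_1,0)\|\le K$ for both copies.

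Borell's inequality [19] states that the Cameron–Martin neighborhood of radius $\rho$ of such a set has probability at least $1-e^{-\rho^2/2}$. By Schur's test, the covariance operator of $\zeta$ has norm at most $K\alpha$. With that probability we can therefore write
$$
\zeta=\zeta_0+\zeta_1,\qquad \zeta_0\in\mathcal A,\qquad \|\zeta_1\|_{L^1}\le\sqrt L\,\|\zeta_1\|_{L^2}\le K\sqrt{L\alpha}\,\rho\le K\rho.
$$

Let $\Theta_t$ be the phase flow of $\zeta_0$ alone. Its derivative is $|S_{21}e^{i\theta}+S_{22}|^{-2}$. Hence $\Theta_t'$, $1/\Theta_t'$ and all their derivatives are bounded by $K$. Substituting $\psi(t)=\Theta_t(\theta(t))$ gives
$$
\dot\theta(t)=\frac{1}{\Theta_t'(\theta(t))}\operatorname{Im}\Big[e^{-i\Theta_t(\theta(t))}\Big(\zeta_1(t)+\int_0^t\alpha M(t,t')\,e^{i\Theta_{t'}(\theta(t'))}dt'\Big)\Big].
$$
The right side is linear in $(\zeta_1,\alpha M)$, and its coefficients have bounded derivatives of all orders in $\theta$. The $L^1$ norm of $(\zeta_1,\alpha M)$ is at most $K(1+\rho)$.

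Keep $\zeta_0$ fixed and differentiate with respect to $(\zeta_1,\alpha M)$. The $j$th derivative solves the linearized equation, with a source that is polynomial in the lower derivatives. Gronwall's inequality and induction bound it by $Ke^{K\rho}$. Together with the tail $e^{-\rho^2/2}$, this proves (i).

(ii) A bounded multilinear form on $L^1$ has a kernel bounded by its norm. Along a segment of admissible pairs, a derivative in $\alpha M$ acts directly on $F$. By Gaussian interpolation, a derivative in $\alpha Q^{kl}(t_1,t_2)$ replaces $F$ by $\nabla^k_{t_1}\bar\nabla^l_{t_2}F$. Iterating and applying (i) proves the claim.

(iii) The memory term contributes $O(\alpha|t_1-t_2|)$ to the increment. In the fourth power of $\int\operatorname{Im}(\bar u\zeta)$, remove the four factors of the noise by Gaussian integration by parts,
$$
\mathbb E[\zeta^k(t)F]=\alpha\sum_l\int Q^{kl}(t,t')\,\mathbb E[\bar\nabla^l_{t'}F]\,dt'. \tag{15}
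$$
Each factor either pairs with another one or produces a derivative of the factors $u,\bar u$. After the time integrations, each pair and each unpaired factor contributes $O(\alpha|t_1-t_2|)$, by (i). There are at least two such contributions in every term. ∎

We next construct the approximate solution. Let $A(\nu,t)$ be the positive square root of the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $q(D(\nu)\alpha t)$. Since $q\le\cos\varepsilon<1$, all $\nu$-derivatives of $A$ are bounded for $t\le L$, and they are Lipschitz in $t$ with constant $K\alpha$. Define
$$
\begin{aligned}
C_0(t,t')&=\int g(\nu)e^{i\nu(t-t')}A(\nu,t)A(\nu,t')\,d\nu, &\quad R_0(t,t')&=\tfrac12\hat g(t-t')\,1_{t>t'},\\
Q_0(t,t')&=\frac2\pi\int D(\nu)e^{i\nu(t-t')}A(\nu,t)A(\nu,t')\,d\nu, &\quad M_0&=e^{i\beta}\big[a(G_0-1)+\tau be^{i\beta}R_0\big],
\end{aligned} \tag{16}
$$
where $G_0=(1-e^{i\beta}R_0)^{-1}$.

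For the memory, Eq. (4) and the Paley–Wiener theorem [20] show that $G_0-1$ is convolution with a causal integrable function $\gamma$, whose transform is $U/(1-U)$. All derivatives of this transform lie in $L^2$, so $|\gamma|$ has finite moments of all orders. The resolvent equation then gives rapid pointwise decay. Integration by parts in $\nu$ now shows that all four kernels in Eq. (16) are $O(\langle t-t'\rangle^{-j})$ for every $j$. The transform of $M_0$ is $\Gamma$. The pair $(Q_0,M_0)$ is admissible if $K_0$ is large.

**Lemma 3.** *Let $G_*,Q_*,M_*$ be given by Eq. (10) with $(C,R)=(C_0,R_0)$. For $\delta\le\delta_0(\alpha)$,*
$$
a\|G_*-1\|_L\le K,\qquad |Q_*-Q_0|_L+|M_*-M_0|_L\le K\alpha.
$$

*Proof.* Let $\delta\to0$ at fixed $\alpha$. Then $\|PR_0-e^{i\beta}R_0\|_L\to0$, and so $a\|G_*-G_0\|_L\to0$. It follows that $M_*\to M_0$ and $Q_*\to aG_0C_0G_0^*+bC_0$ in $L^1([0,L]^2)$.

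The kernel $G_0C_0G_0^*$ is obtained from $C_0$ by replacing $A(\nu,t)A(\nu,t')$ with $\tilde A(\nu,t)\tilde A(\nu,t')^*$, where
$$
\tilde A(\nu,t)=A(\nu,t)+\int_0^t\gamma(r)e^{-i\nu r}A(\nu,t-r)\,dr=\frac{A(\nu,t)}{1-U(\nu)}+O\big(\alpha+\langle t\rangle^{-2}\big).
$$
The error bound also holds for two $\nu$-derivatives. Two integrations by parts bound $aG_0C_0G_0^*+bC_0-Q_0$ by
$$
K\big(\alpha+\langle t\rangle^{-2}+\langle t'\rangle^{-2}\big)\langle t-t'\rangle^{-2}.
$$
The norm $|\cdot|_L$ of this function is $O(\alpha)$. ∎

**Lemma 4.** *Let $\psi$ solve Eq. (13) with the kernels $(Q_0^\omega,M_0^\omega)$. For $f_1,\dots,f_n\in C_b^\infty(\mathbb R^2)$, uniformly in $\omega$ and in $T_1\le\dots\le T_n\le T_0$,*
$$
\Big|\mathbb E\prod_jf_j\big(\psi(T_j/\alpha)\big)-\mathbb E\prod_jf_j\big(Z_\omega(T_j)\big)\Big|\le K\sqrt\alpha.
$$

*Proof.* Let $Y^k(t,t')$ be the response of $\psi^k(t)$ to a displacement of the phase at time $t'\le t$. Then
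$$
\bar\nabla^k_{t'}\psi^k(t)=\tfrac i2u^k(t')Y^k(t,t'),\qquad \nabla^k_{t'}u^k(t)=\tfrac12u^k(t)\bar u^k(t')Y^k(t,t'). \tag{17}
$$
We have $Y(t',t')=1$ and $|\partial_tY|\le(|\zeta(t)|+K\alpha)\sup|Y|$. Since $Q_0$ is bounded, $\zeta(t)$ is $O(\sqrt\alpha)$ in every $L^p$ of the probability space. With Lemma 2(i) this gives, in every $L^p$,
$$
\psi(t)-\psi(t')=O\big(\sqrt\alpha\,|t-t'|\big),\qquad Y(t,t')-1=O\big(\sqrt\alpha\,|t-t'|\big). \tag{18}
$$

Let $F$ be a $C_b^\infty$ function of finitely many values of $\psi$ at times at most $t_0$. Let $f(T,z)$ have bounded $z$-derivatives of all orders. We take both to be real and differentiate $\mathbb E[Ff(\alpha t,\psi(t))]$ for $t>t_0$.

In the memory term, Eq. (18) gives
$$
\bar u^kM_0^\omega u^k=\Gamma(\omega)+O\big(\sqrt\alpha+\langle t\rangle^{-2}\big).
$$
In the noise term $\operatorname{Im}\sum_k\mathbb E[F\,\partial_kf\,\bar u^k\zeta^k]$ we use Eq. (15). The derivative of $F$ vanishes for $t'>t_0$, so it contributes $O(\alpha\langle t-t_0\rangle^{-2})$. The remaining derivative is
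$$
\bar\nabla^l_{t'}\big(\bar u^k\partial_kf\big)=\tfrac i2\,\bar u^k(t)\,u^l(t')Y^l(t,t')\,\big(\partial_k\partial_lf-i\delta_{kl}\partial_kf\big).
$$
By Eq. (18) and the decay of $Q_0$, replacing $u^l(t')Y^l(t,t')$ with $u^l(t)$ costs $O(\alpha^{3/2})$. Moreover,
$$
\int_0^tQ_0^\omega(t,t')\,dt'=2D(\omega)A(\omega,t)^2+\frac{2i}\pi\,\mathrm{PV}\!\int\frac{D(\nu)A(\nu,t)^2}{\nu-\omega}\,d\nu+O\big(\alpha+\langle t\rangle^{-2}\big).
$$
The principal value is a real symmetric matrix. In the second-order terms it multiplies $\sin(\psi^k-\psi^l)$, so it cancels in the sum over $k,l$. Its diagonal gives the first term of $v$ in Eq. (6). Altogether,
$$
\frac d{dt}\mathbb E[Ff]=\alpha\,\mathbb E\big[F(\partial_T+\mathcal L)f\big]+O\big(\alpha^{3/2}+\alpha\langle t-t_0\rangle^{-2}\big),
$$
where
$$
\mathcal L=v(\omega)(\partial_1+\partial_2)+D(\omega)\sum_{k,l}(A^2)^{kl}\cos(z_k-z_l)\,\partial_k\partial_l
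$$
is the generator of $Z_\omega$. The error integrates to $O(\sqrt\alpha)$ over $[t_0,L]$.

Choose for $f$ the solution of $(\partial_T+\mathcal L)f=0$ with $f(T_n,\cdot)=f_n$. Its $z$-derivatives are bounded uniformly in $\omega$, because $D$ and $v$ are bounded and the diffusion matrix in Eq. (7) has a smooth square root. Take $t_0=T_{n-1}/\alpha$, or $t_0=0$ if $n=1$. Induction on $n$ finishes the proof. ∎

We come to the main step. A small change of the kernels changes $C(t,t')$ by a small amount at every lag. Summing over all lags up to $L$, however, would lose a factor $1/\alpha$. We recover this factor by expanding to high order and using the average over $\omega$ in each term.

For the self-consistent kernels, put
$$
\mathcal E(t)=|Q-Q_0|_t+|M-M_0|_t,\qquad w(t)=\|C-C_0\|_t+\|R-R_0\|_t.
$$

**Lemma 5.** *If $(Q,M)$ is admissible on $[0,t]$, with $t\le L$, then*
$$
w(t)\le K\big[\alpha^{1/4}+\mathcal E(t)+\alpha^{-1}\mathcal E(t)^{10}\big]. \tag{19}
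$$

*Proof.* Let $t_1,t_2\le t$ and $r=t_1-t_2$. Both $C^{kl}(t_1,t_2)$ and $R(t_1,t_2)$ have the form
$$
\int g(\omega)e^{i\omega r}\,\Phi(X^\omega)\,d\omega,
$$
with $F=u^k(t_1)\bar u^l(t_2)$ and $F=\nabla^k_{t_2}u^k(t_1)$ respectively. For $R$ we need only $r>0$. Expand $\Phi(X^\omega)$ to ninth order about $X_0^\omega=(\alpha Q_0^\omega,\alpha M_0^\omega)$. By Lemma 2(ii) the remainder is at most $K\mathcal E^{10}$ at each point. It contributes at most $KL\mathcal E^{10}$ to $w$.

Because $Q_0$ and $M_0$ decay rapidly, $\omega\mapsto X_0^\omega$ is a curve of admissible pairs whose derivatives of all orders are bounded in $L^1$. By Lemma 2(ii) and the chain rule, $\Phi(X_0^\omega)$ and the kernels of its derivatives have three bounded $\omega$-derivatives.

Consider the term of order $j$, with $1\le j\le9$. It is an integral of $j$ factors $X-X_0$, or their conjugates, at pairs of times with lags $r_1,\dots,r_j$. These factors depend on $\omega$ only through the phases $e^{\pm i\omega r_l}$. We integrate over $\omega$ first, by parts three times, and obtain the bound
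$$
K\langle r\pm r_1\pm\dots\pm r_j\rangle^{-3}.
$$
Its integral over $r$ does not depend on the $r_l$. The term therefore has $\|\cdot\|_t$-norm at most $K\mathcal E^j$. This is at most $K\mathcal E$, since admissibility bounds $\mathcal E$.

It remains to compare the term of order zero with $C_0$ and $R_0$. By Eqs. (17) and (18) and Lemma 4, $\Phi(X_0^\omega)$ is within $K\sqrt\alpha\langle r\rangle$ of $(A(\omega,t_1)A(\omega,t_2))^{kl}$ in the first case, and of $1/2$ in the second. In both cases the difference has three bounded $\omega$-derivatives. After the $\omega$-integration it is thus at most
$$
K\min\big(\sqrt\alpha\,\langle r\rangle,\ \langle r\rangle^{-3}\big).
$$
The integral of this function over $r$ is $O(\alpha^{1/4})$. ∎

*Proof of Theorem 1.* Let $\delta\le\delta_0(\alpha)$. By Lemma 3 and the Neumann series, the map $(C,R)\mapsto(Q,M)$ of Eq. (10) is bounded and Lipschitz for $\|\cdot\|_t$ on a ball about $(C_0,R_0)$. The radius $\kappa_0$ of the ball and the constants are independent of $\alpha$, $\delta$ and $t$. We fix $K_0$ to cover this bound and the pair $(Q_0,M_0)$.

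Let $\lfloor t\rfloor$ be the left end of the cell containing $t$. The kernels $Q,M$ up to time $t$ use $C,R$ only up to time $\lfloor t\rfloor$. So if $w(n\delta)\le\kappa_0$, then $(Q,M)$ is admissible up to $t=(n+1)\delta$. Lemma 3 and Eq. (14) then give
$$
\mathcal E(t)\le K\alpha+K\alpha\int_0^tw(\lfloor t'\rfloor)\,dt'. \tag{20}
$$

We claim that $w(t)\le K_1\alpha^{1/4}e^{K_1\alpha t}$ at all cell ends, for a large constant $K_1$ and all sufficiently small $\alpha$. This is true at $t=0$. Suppose it holds up to $n\delta$. For small $\alpha$ we have $w(n\delta)\le\kappa_0$, and at $t=(n+1)\delta$ Eq. (20) gives
$$
\mathcal E(t)\le K\alpha+K\alpha^{1/4}e^{K_1\alpha t}\le\alpha^{1/8}.
$$
The last term in Eq. (19) is then at most $\alpha^{1/4}$. Hence $w(t)\le K\alpha^{1/4}e^{K_1\alpha t}$, with $K$ independent of $K_1$. Taking $K_1\ge K$ proves the claim. In particular, $(Q,M)$ is admissible on $[0,L]$ and
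$$
\mathcal E(L)\le K\alpha^{1/4}.
$$

By Lemma 2(ii), Lemma 4 now holds for the self-consistent kernels, with error $K\alpha^{1/4}$. Lemma 2(iii) gives tightness in the variable $T=\alpha t$. So the law of $(\omega,\psi(\cdot/\alpha))$ converges to $\mu$ as $\alpha\to0$, uniformly in $\delta\le\delta_0(\alpha)$. The phase is a continuous function of the data and the field, so Lemma 1 proves the theorem for the delayed system.

To remove the delay, fix a small $\alpha$ and mark the delayed solution with a tilde. For any $B>0$,
$$
\Big\|\frac{d}{dt}(\phi-\tilde\phi)\Big\|_N\le(\|J\|+B)\|\phi-\tilde\phi\|_N+\|J\|\,\|e^{i\beta}\tilde s-P\tilde s\|_N+2\big\|(|\tilde h|-B)_+\big\|_N.
$$
On the first cell $\|e^{i\beta}\tilde s-P\tilde s\|_N=1$. Afterwards it is at most $\|\min(2,2\delta|\omega|)\|_N+2\delta\|J\|$.

The limit of $\tilde h$ is a Gaussian variable plus a term bounded by $\alpha K_0$. The variance is bounded uniformly in $\delta$, by Eq. (10), $|C^{kl}|\le1$ and $a\|G-1\|_L\le K$. By Lemma 1, the last term above thus has a limit at most $Ke^{-B^2/K}$.

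Gronwall's inequality costs a factor $e^{(\|J\|+B)L}$, and $\|J\|$ is bounded in probability. Let $N\to\infty$, then $\delta\to0$, and then $B\to\infty$. The time integral of the left side tends to zero in probability. It bounds $\|\sup_{t\le L}|\phi-\tilde\phi|\|_N$, so the theorem follows. ∎

We now turn to chaos. By Theorem 1, the mean square distance $N^{-1}\sum_i|s_i^1-s_i^2|^2$ at time $T/\alpha$ converges in probability, as $N\to\infty$ and then $\alpha\to0$, to
$$
d_\varepsilon(T)^2=2\int g(\omega)\big[1-q(D(\omega)T)\big]\,d\omega.
$$

**Theorem 2.** *Under the assumptions of Theorem 1, $d_\varepsilon(T)^2\to2$ as $T\to\infty$ for every $\varepsilon\in(0,\pi/2)$. This is the value for independent uniform phases. Moreover,*
$$
\lim_{\varepsilon\to0}\frac{d_\varepsilon(T)^2}{d_\varepsilon(0)^2}=\int g(\omega)e^{4D(\omega)T}d\omega,\qquad
\lim_{T\to\infty}\lim_{\varepsilon\to0}\frac1T\log\frac{d_\varepsilon(T)}{d_\varepsilon(0)}=2\max_\omega D(\omega). \tag{21}
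$$
*None of these quantities depends on $\tau$.*

*Proof.* The difference $\Delta=Z^1-Z^2$ has the generator $2(1-q\cos\Delta)\partial_\Delta^2$. With $\sigma=\mathbb E\sin^2\Delta$ we obtain
$$
q'=-2q\sigma,\qquad \sigma'=4\,\mathbb E\big[(1-q\cos\Delta)(1-2\sin^2\Delta)\big]\ge4(1-\cos\varepsilon)-16\sigma.
$$
Hence $\liminf\sigma>0$ and $q\to0$. Since $D>0$ wherever $g>0$, the first claim follows.

Next put $y=1-q$. We have $1-q\cos\Delta\le y+\Delta^2/2$ and $y\le\mathbb E\Delta^2/2$. These give $(\mathbb E\Delta^4)'\le24\,\mathbb E\Delta^4$, so $\mathbb E\Delta^4\le\varepsilon^4e^{24T}$. On bounded time intervals, therefore,
$$
y'=4y-4y^2-2q\,\mathbb E(1-\cos\Delta)^2=4y+O(\varepsilon^4).
$$
As $y(0)\sim\varepsilon^2/2$, we get $y(T)/y(0)\to e^{4T}$ locally uniformly. This proves the first formula in Eq. (21). The second follows because $D$ is continuous and $g$ is positive near its maximizer. ∎

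These results can be compared with earlier calculations. For the glass oscillator with $\beta=0$, Eq. (6) reduces to $v=(1+\tau)\operatorname{Im}\chi$. For the standard Gaussian density this is
$$
v(\omega)=-\frac{1+\tau}{\sqrt2}\,\mathrm{Dw}\big(\omega/\sqrt2\big),
$$
where $\mathrm{Dw}$ is Dawson's function. It agrees with the formal frequency shift of León and Pazó [9], whose squared coupling constant is our $\alpha$.

In the original time unit, the separation rate of the glass is $\pi\alpha\max g$. For the standard Gaussian it equals $\sqrt{\pi/2}\,\alpha\approx1.25\,\alpha$. The simulations of Ref. [9] gave a Lyapunov exponent proportional to $\alpha$, with a coefficient of order one that appeared independent of $\tau$. Theorem 1 gives a mechanism for this independence. The ORT adds the same drift to both trajectories, so it cancels from their difference. Our rate is defined by the order of limits in Eq. (21), and we have not proved that it coincides with the Lyapunov exponent obtained by taking $t\to\infty$ at fixed $N$.

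For the two diluted memories, Eqs. (5) and (6) give
$$
v_{\rm sym}(\omega)-v_{\rm asym}(\omega)=\frac{1-c}{c}\operatorname{Im}\big[e^{2i\beta}\chi(\omega)\big]. \tag{22}
$$
Here $\operatorname{Re}\chi=\pi g/2$, and $\int g\operatorname{Im}\chi=0$ by the antisymmetry of the Hilbert transform. The population average of Eq. (22) is therefore
$$
\frac{\pi(1-c)}{2c}\,\sin2\beta\int g(\omega)^2\,d\omega.
$$
For $c<1$ and $0<\beta<\pi/2$, the symmetric system thus rotates faster on average. This is the sign observed in Ref. [5] for the retrieval state.

At $\beta=0$ the average vanishes, but the function in Eq. (22) does not. For Gaussian $g$ it draws each frequency toward the center of the distribution. In the incoherent state the ORT can therefore be detected without any bias, which a constant real reaction term would not allow.

In conclusion, we have derived phase diffusion, the acceleration effect and exponential separation of trajectories from the deterministic equations of a frustrated oscillator system. The results hold for smooth $g$ and uniformly random initial phases, under Eq. (4) for the memory, in the limit $N\to\infty$ followed by $\alpha\to0$. In this limit, symmetric and asymmetric couplings give the same process up to a drift, even for pairs of trajectories. The difference of the drifts is the imaginary part of the difference of the two ORTs, taken at the frequency of each oscillator. The corresponding problem for retrieval states with a synchronous cluster, where Eq. (4) is not assumed, is not solved here.
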